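\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathcal{P}}
\def\I{\mathcal{I}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\hO{{\hat\Omega}}
\newcommand{\ang}[1]{\langle #1 \rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\patch}{patch}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Robust Matrix Decomposition at Nearly Linear Rank\\
with a Constant Fraction of Adversarial Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ matrix is observed as the sum of a rank $r$ matrix and a sparse matrix of outliers. If the outliers are placed at random, convex programming tolerates a constant fraction of them up to nearly linear rank. If they are placed arbitrarily, the standard guarantees allow only an $O(1/r)$ fraction of each row and column. We close this gap for well-conditioned matrices with Gaussian factors, apart from outliers of vanishing size. For $\operatorname{polylog}n\le r\le n/\operatorname{polylog}n$, we give a polynomial-time algorithm that withstands an adversary who sees the matrix and changes a constant fraction of every row and column. Its relative error is always $O(\tau)$, where $\tau=(r/n+1/r)^{c}$ for a numerical constant $c>0$. Recovery is exact if each outlier is at least $\tau$ times a typical entry. Under the planted sparse vector conjecture, a threshold of this form is necessary once $r$ is polynomially larger than $\sqrt n$.
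\end{abstract}

\section{Introduction}

We consider the problem of splitting an observed matrix $Y\in\R^{n\times n}$ as
\[ Y \ = \ \underset{\text{(sparse)}}{S} \ + \ \underset{\text{(rank $r$)}}{L} . \]
In principal component analysis, $L$ is the data and $S$ holds the gross errors. How many errors can be corrected efficiently depends on who places them. With a random support, $\ell_1$ and trace norm minimization corrects a constant fraction of the entries even when $r=n/\operatorname{polylog}n$ \citep{CLMW}. With an arbitrary support, \citet{HKZ} showed that it corrects a fraction of order $1/r$ of each row and column. They asked whether this loss of a factor $r$ can be removed without assuming a random support.

There are three obstacles. First, incoherence is not enough: a block diagonal matrix with $r$ equal all-ones blocks is incoherent and also sparse. So we take $L$ to be random and leave the outliers to an adversary. Second, even for random $L$, the convex program fails at a fraction of order $1/\sqrt r$ (Proposition~\ref{prop:convex}). Third, when $r$ is much larger than $\sqrt n$, exact recovery from a constant fraction of arbitrary outliers would solve a planted problem that is believed to be intractable (Proposition~\ref{prop:hard}).

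We show that only very small outliers are responsible for the third obstacle. Scale $L$ so that its entries have unit variance. For a constant fraction of adversarial outliers, and up to nearly linear rank, we compute in polynomial time an estimate with
\[ \|\hat L-L\|_F \ \lesssim \ \|S^{<\tau}\|_F , \]
up to any prescribed precision. Here $S^{<\tau}$ keeps only the entries of $S$ of magnitude below a threshold $\tau=o(1)$. Larger outliers do not enter the bound, wherever they are placed.

The method uses the distribution of the entries of $L$. If $g$ is standard Gaussian and $h$ is fixed, then
\begin{equation}\label{eq:idea}
\E\big[(g+h)^3-3(g+h)\big]\,h=h^4 .
\end{equation}
This suggests that minimizing the entry-wise kurtosis of an estimate $L+H$ will remove any concentrated error $H$. The difficulty is that $H$ is chosen after $L$ and has as many degrees of freedom, so a direct union bound fails. Our main technical result is a Gaussian integration by parts formula that holds simultaneously for all bounded perturbations with bounded factors (Lemma~\ref{lem:stein}).

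\subsection{Related work}

The deterministic theory began with \citet{CSPW} and was sharpened by \citet{HKZ} and \citet{CJSC}. Non-convex methods \citep{NNSAJ,YPCC} are faster, but their guarantees also need an $O(1/r)$ fraction of outliers. Like them, we alternate between updating the low-rank part and selecting a support. \citet{ANW} allow any support in exchange for a squared error proportional to the fraction of outliers, which does not vanish when that fraction is constant. The closest use of a lower bound on outlier magnitudes is by \citet{NV}. Given an initial subspace estimate, they tolerate a constant fraction in each row, but still $O(1/r)$ in each column and hence overall.

The planted sparse vector problem was studied by \citet{DH}, \citet{BKS} and \citet{MW}. For vectors with $\alpha n$ non-zero entries in a random subspace of dimension $r$, its conjectured computational threshold is $\alpha r\approx\sqrt n$. \citet{DHPT} certify the absence of such vectors almost up to this threshold. For constant $\alpha$, an approach based on these certificates therefore stops at $r\approx\sqrt n$. Our algorithm computes no such certificate, and its main interest is in the range $\sqrt n\ll r\ll n$.

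Kurtosis and characteristic functions are standard contrasts in independent component analysis \citep{Comon,GVX}. Hermite expansions of entry-wise functions of a random product appear in \citet{CS} and \citet{PW}. The covering argument by Gaussian shifts in Lemma~\ref{lem:stein} is adapted from \citet{Latala}. The projector in Section~\ref{sec:quartic-ineq} is a spectral form of the weak regularity decomposition of \citet{FK}.

\subsection{Outline}

Section~\ref{sec:results} gives the algorithm and its guarantees, and Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:ineq} proves two uniform versions of~\eqref{eq:idea}. Sections~\ref{sec:quartic} and~\ref{sec:trig} use them to analyze the two phases of the algorithm.

\section{Main results}\label{sec:results}

We observe
\[ Y=L+S+N,\qquad L=ADB^\top . \]
The matrices $A,B\in\R^{n\times r}$ have independent standard Gaussian entries. The unknown matrix $D$ is fixed and diagonal, with condition number at most $\kappa$. We normalize $\|D\|_F=1$, so the entries of $L$ have unit variance. A subset of $[n]^2$ is \emph{$\alpha$-sparse} if it has at most $\alpha n$ elements in each row and column, and a matrix is $\alpha$-sparse if its support is. The $\alpha$-sparse matrix $S$ and the perturbation $N$ may depend on $L$ in any way. Put
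\[
\sigma:=\frac n{\sqrt r},\qquad \Lambda:=\log n,\qquad
\eta:=\frac rn+\frac1r,\qquad \omega:=\eta^{1/28800},\qquad \tau:=\omega^{1/3}.
\]
Throughout, $\kappa$ is fixed, $n$ is large, and
\begin{equation}\label{eq:range}
(\log n)^{C_0}\le r\le n/(\log n)^{C_0}
\end{equation}
for a sufficiently large numerical constant $C_0$. ``With high probability'' means with probability $1-o(1)$ over $A$ and $B$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\kappa$. The constants $C,C_1,\dots,C_4$ also depend only on $\kappa$, and in particular not on $\alpha$.

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$, $\|\cdot\|_4$ and $\|\cdot\|_\infty$ are entry-wise. \emph{Powers and scalar functions of a matrix are always taken entry-wise}, and $\circ$ is the entry-wise product. The submatrix of $M$ with rows in $\I$ is $M_\I$. We also use the mixed norm
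\[
\|M\|_\sharp:=\Big(n\sum_i\|M^\top e_i\|_2^4+n\sum_j\|Me_j\|_2^4\Big)^{1/4}.
\]
Let $U,V\in\R^{n\times r}$ hold the singular vectors of $L$. Define $\P_{T^\perp}(M):=(I-UU^\top)M(I-VV^\top)$, and let $\P_T$ be the complementary projector, with range $T$. For $\Omega\subseteq[n]^2$, the projector $\P_\Omega$ sets the entries outside $\Omega$ to zero.

\subsection{Optimization formulations}

Let $\cF$ be the set of matrices $M=XW^\top/\sqrt r$ with $\|M\|_\infty\le\Lambda$, where $X$ and $W$ have any number of columns, rows of length at most $2\kappa\sqrt r$, and spectral norms at most $2\kappa\sqrt n$. These are semidefinite constraints on the joint Gram matrix of the rows of $X$ and $W$, so $\cF$ is convex. It is also symmetric about $0$.

Given an estimate $Z$ and an error bound $d$, define $\P_{\hat T^\perp}$ as above from the top $r$ singular vectors of $Z$, with ties broken arbitrarily. Set
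\begin{align*}
\cC(Z,d)&:=\{M\in\cF:\ \|M-Z\|_F\le d,\ \|\P_{\hat T^\perp}(M)\|_*\le C_1d^2/\sigma\},\\
\cD(d)&:=\{\Delta:\ \|\Delta\|_F\le2d,\ \|\Delta\|_*\le C_2d^2/\sigma,\ \text{all rows and columns have length}\le\omega^6\sqrt n\}.
\end{align*}
The \emph{quartic formulation} is
\begin{equation}\label{eq:opt1}
\min_M\ \sum_{i,j}\Big(\tfrac14M_{ij}^4-\tfrac32M_{ij}^2\Big)
\quad\text{s.t.}\quad M\in\cC(Z,d),\quad\|M-Z\|_\sharp\le d .
\end{equation}
The \emph{trigonometric formulation}, for a given $M$, is
\begin{equation}\label{eq:opt2}
\min_\Delta\ \sum_{i,j}\phi(M_{ij}-\Delta_{ij})
\quad\text{s.t.}\quad\Delta\in\cD(d),
\end{equation}
where $\phi(z):=z^2/2+\sqrt e\cos z$. We write $\psi(z):=\phi'(z)=z-\sqrt e\sin z$. Neither objective is convex, but we only need approximate stationary points. A feasible $x$ is \emph{$\xi$-stationary} for an objective $f$ if $\ang{\nabla f(x),x-x'}\le\xi$ for every feasible $x'$.

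Let $\patch(\Omega,M)$ be the matrix equal to $M$ on $\Omega$ and to $Y$ elsewhere. The algorithm receives $Y$, $r$, $\kappa$ and a tolerance $\epsilon>0$, and starts from $Z=0$ and $d=2\Lambda n$. While $d>C_3\epsilon$, it performs one of the following two steps and then halves $d$. It returns $\hat L=Z$.

\paragraph{Quartic step (if $d>\omega^{40}n$).}
Find a $1$-stationary point $M$ of~\eqref{eq:opt1}. Find an $\alpha$-sparse set $\hO$ maximizing $\|\P_\hO(Y-M)\|_4$. Replace $Z$ by $\patch(\hO,M)$.

\paragraph{Trigonometric step (if $d\le\omega^{40}n$).}
Let $\zeta:=\omega^{20}$, and let $\I(M)$ be the set of rows $i$ with
\[ \sum_{k\ne i}(MM^\top)_{ik}^2\,\mathbf1\{|(MM^\top)_{ik}|>2\Lambda\sigma\}>\zeta\sigma^2n . \]
\begin{enumerate}
\item Start from any $M\in\cC(Z,d)$. Let $M'$ be its Euclidean projection onto
\[ \{X\in\cC(Z,d):\ \|X_{\I(M)}\|\le\zeta\sigma,\ \|(X^\top)_{\I(M^\top)}\|\le\zeta\sigma\}. \]
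If $\|M-M'\|_F>\zeta d$, replace $M$ by $M'$ and project again. Otherwise keep $M$.
\item Find an $\omega d^2$-stationary point $\Delta$ of~\eqref{eq:opt2}.
\item With $h(x):=x\mathbf1\{|x|\ge\tau/2\}$, find an $\alpha$-sparse set $\hO$ maximizing $\|\P_\hO(h(Y-M+\Delta))\|_F$. Let $Z':=\patch(\hO,M-\Delta)$.
\item Let $\hO_i:=\{j:(i,j)\in\hO\}$ and $\delta(\beta):=\sqrt{\eta+\beta\log(e/\beta)}$. Solve
\[ \min_P\ \|Z'(I-P)\|_F\quad\text{s.t.}\quad\|P\|\le1,\quad\|P_{\hO_i}\|\le C_4\delta(\alpha)\ \text{ for all }i. \]
Replace $Z$ by $\patch(\hO,Z'P)$.
\end{enumerate}

\subsection{Identifiability conditions}

Two inequalities take the place of rank-sparsity incoherence. Neither mentions the outliers, which is why the adversary may see $L$.

\begin{theorem}\label{thm:quartic}
With high probability, every $M\in\cF$ satisfies, with $H:=M-L$,
\[
n^2\|H\|_4^4\ \le\ 2n^2\ang{M^3-3M,H}+C\big(\|H\|_\sharp^4+\sigma^2\|\P_{T^\perp}(H)\|_*^2+\eta^{1/180}n^4\big).
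\]
\end{theorem}

At a stationary point of~\eqref{eq:opt1} the first term on the right is negligible. The error then has a small $4$-norm, so it cannot concentrate on a sparse set. The last term limits the accuracy that can be reached in this way. The second inequality applies to a narrower class of errors, but it has no such term.

\begin{theorem}\label{thm:trig}
With high probability, the following holds for all $d\in\{2^{1-k}\Lambda n:k=0,1,\dots\}$. If $R\in2\cD(d)$, $E\in T$ and $\|E\|_F\le2d$, then
\[ \ang{R-\sin R,R}\ \le\ \ang{\psi(L+E+R),R}+C\omega d^2 . \]
\end{theorem}

\subsection{Recovery guarantees}

Let $S^{<\tau}$ be $S$ with its entries of magnitude at least $\tau$ set to zero.

\begin{theorem}\label{thm:main}
For every $\kappa$ there is $\alpha>0$ such that, under~\eqref{eq:range}, the following holds with high probability. For every $\alpha$-sparse $S$, every $N$, and every $\epsilon>0$ with
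\[ \epsilon\ \ge\ \|S^{<\tau}\|_F+\sqrt n\,\|N\|_4 , \]
the algorithm returns $\hat L$ with $\|\hat L-L\|_F\le C_3\epsilon$. Its running time is polynomial in the input size and $\log(2+1/\epsilon)$.
\end{theorem}

The proof is completed in Section~\ref{sec:trig}. Since $\|S^{<\tau}\|_F\le\tau n$ and $\|L\|_F\gtrsim n$, we obtain the following.

\begin{corollary}
Let $N=0$. On the event of Theorem~\ref{thm:main}:
\begin{enumerate}
\item For every $\alpha$-sparse $S$, the choice $\epsilon=\tau n$ gives $\|\hat L-L\|_F/\|L\|_F\lesssim\tau=o(1)$.
\item If every non-zero entry of $S$ has magnitude at least $\tau$, then recovery is exact: every $\epsilon>0$ is allowed, and for $\epsilon<\tau/(2C_3)$ the entries of $Y-\hat L$ of magnitude above $\tau/2$ are precisely $\supp(S)$.
\end{enumerate}
\end{corollary}

The theorem needs Gaussian factors, a bounded condition number, and knowledge of the rank and of the variance of the entries. It is an asymptotic statement. The exponent in $\tau=\eta^{1/86400}$ has not been optimized, and we make no claim of practicality. Proposition~\ref{prop:hard} gives evidence that the exponent cannot exceed $1/2$, and we leave its best value open.

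\subsection{Examples}

\subsubsection{A block of outliers}

Suppose that a constant is added to all entries of a $k\times k$ block. If $k\le\alpha n$ and the constant is at least $\tau$, Theorem~\ref{thm:main} gives exact recovery. The convex program fails for much smaller blocks.

\begin{proposition}\label{prop:convex}
With high probability, if $S$ is positive on a $k\times k$ block with $k\ge Cn/\sqrt r$, then for no $\lambda>0$ does $(S,L)$ minimize $\lambda\|S'\|_1+\|L'\|_*$ subject to $S'+L'=S+L$.
\end{proposition}
\begin{proof}
At a minimizer the two terms have a common subgradient $Q$. It satisfies $\|Q\|\le1$, $\|Q\|_\infty\le\lambda$ and $\ang{Q,L}=\|L\|_*$, and it equals $\lambda$ on the block. Thus $\lambda k\le1$. By Lemma~\ref{lem:typical}(a) below, $n\sqrt r\lesssim\|L\|_*\le\lambda n\|L\|_F\lesssim\lambda n^2$. Hence $k\lesssim n/\sqrt r$.
\end{proof}

\subsubsection{Small outliers from a planted sparse vector}

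Let $v\in\R^{2n}$ have independent entries, distributed as $\mathcal N(0,1/\beta)$ with probability $\beta$ and equal to zero otherwise. Let $G\in\R^{2n\times r}$ be standard Gaussian, and let $Q$ be a uniformly random orthogonal matrix. \citet{MW} conjecture that no polynomial-time algorithm estimates $\pm v$ consistently from $X=[v\ G]Q$ when $\beta r\gg\sqrt n$, and they support this with a lower bound for low-degree polynomials.

\begin{proposition}\label{prop:hard}
Fix $a\in(1/2,1)$ and $\alpha,\gamma>0$, and let $r=\lfloor n^a\rfloor$ and $\kappa=1$. Under this conjecture, no polynomial-time algorithm has the guarantee of Theorem~\ref{thm:main} with $\tau$ replaced by $\tau':=n^{-\gamma}\sqrt{r/n}$.
\end{proposition}
\begin{proof}
Decreasing $\gamma$ only weakens the guarantee, so assume $\gamma<2a-1$. Take $\beta:=n^{\gamma/2}\sqrt n/r=o(1)$, which is in the conjectured hard range. Split $X$, $v$ and $G$ into upper and lower halves. Then
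\[ Y:=X_1X_2^\top/\sqrt r=G_1G_2^\top/\sqrt r+v_1v_2^\top/\sqrt r=:L+S . \]
With probability $1-o(1)$, each $v_i$ has at most $2\beta n$ non-zero entries and length $(1+o(1))\sqrt n$. So $S$ is $\alpha$-sparse, $\|S\|=(1+o(1))\sigma$, and $\|S^{<\tau'}\|_F\le2\beta n\tau'=2n^{-\gamma/2}\sigma$. With this last quantity as the tolerance, the guarantee gives $\|(Y-\hat L)-S\|_F=o(\sigma)$. The top singular pair of $Y-\hat L$ then estimates $\pm v$ consistently.
\end{proof}

\subsubsection{Principal component analysis with outliers and noise}

Suppose $N$ has independent $\mathcal N(0,s^2)$ entries. Then $\sqrt n\|N\|_4\le2sn$ with probability $1-o(1)$. The relative error is therefore $O(s+\tau)$ for arbitrary $\alpha$-sparse outliers, and $O(s)$ if they all have magnitude at least $\tau$. The constants do not depend on the rank.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Notation and standard tools}

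Let $J$ be the all-ones matrix, and let $K:=\sqrt{n/r}$, so that $\sigma=K\sqrt n$ and $\eta K^2\ge1$. We write $a\lessapprox b$ if $a\lesssim(\log n)^{C'}b$ for a numerical constant $C'$. By~\eqref{eq:range}, any fixed power of $\log n$ is smaller than any fixed positive power of $1/\eta$ once $C_0$ is large. We use this finitely many times without comment.

The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sharp}
\|M\|_F\le\|M\|_\sharp,\qquad\text{and}\qquad
\|M\|_\sharp\le(2\beta)^{1/4}\sqrt n\,\|M\|_4\quad\text{if $M$ is $\beta$-sparse.}
\end{equation}
Every $M\in\cF$ has $\|M\|\lesssim\sigma$ and $\|M\|_*\lesssim n\sqrt r$.

We use textbook bounds for Gaussian matrices and the following two facts \citep{Vershynin}. An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\ell u$ with probability at most $2e^{-u^2/2}$. A set of Gaussian width $w$ has a Euclidean $\xi$-net of size $\exp(O(w^2/\xi^2))$ (Sudakov's inequality). We also use that if $G$ has independent columns $g_j\in\R^m$, then
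\begin{equation}\label{eq:columns}
\E\|G\|^2\lesssim\Big\|\sum_j\E g_jg_j^\top\Big\|+\log(2m)\,\E\max_j\|g_j\|_2^2 .
\end{equation}
This is the bound of \citet{Tropp} for sums of independent positive semidefinite matrices.

\subsection{Some lemmas}

Let $\Gamma:=AD^2A^\top$. Given $A$, the columns of $L$ are independent with law $\mathcal N(0,\Gamma)$.

\begin{lemma}\label{lem:typical}
With high probability the following statements hold, as do their analogues for $(B,V,L^\top)$.
\begin{enumerate}
\item[(a)] The singular values of $A$ lie in $[\sqrt n/2,2\sqrt n]$, and its rows have length at most $2\sqrt r$. The non-zero singular values of $L$ lie in $[\sigma/C,C\sigma]$.
\item[(b)] $\|\Gamma\|\lesssim K^2$ and $\|\Gamma-I\|_\infty\lessapprox r^{-1/2}$.
\item[(c)] If $|\I|\le\beta n$ with $0<\beta\le1$, then $\|A_\I\|\lesssim\delta(\beta)\sqrt n$ and $\|U_\I\|\le C_4\delta(\beta)$.
\item[(d)] $\|L\|_\infty\le\Lambda$, and $|(LL^\top)_{ik}|\le\Lambda\sigma$ for $i\ne k$.
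\item[(e)] For all $w\in\R^n$, $\|A^\top\diag(w)A-(\sum_iw_i)I\|_F\lessapprox\sqrt{\eta nr}\,\|w\|_2$.
\item[(f)] $\|L^2-J\|\lessapprox\eta^{1/2}n$, and $\|L^3-3L\|+\|\psi(L)\|\lessapprox\eta^{1/4}\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The singular values of $D$ lie in $[1/(\kappa\sqrt r),\kappa/\sqrt r]$. Part (a) is then standard, and (b) follows from (a) and Bernstein's inequality. For (c), use $\Pr(\|A_\I\|>\sqrt{|\I|}+\sqrt r+u)\le e^{-u^2/2}$ and a union bound over $\I$. Let $a_i^\top$ be the rows of $A$. For (d), the entry $L_{ij}$ is Gaussian with variance $\Gamma_{ii}$ given $A$. Also, $(LL^\top)_{ik}=a_i^\top DB^\top BDa_k$ is Gaussian with standard deviation $O(\sigma)$ given $a_i$ and $B$.

For (e), apply~\eqref{eq:columns} and Markov's inequality to the columns $\operatorname{vec}(a_ia_i^\top-I)$. Their covariance has norm $2$, so the matrix they form has squared norm $\lessapprox n+r^2=\eta nr$.

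For (f), condition on $A$, let $g\sim\mathcal N(0,\Gamma)$, and put $\chi_i:=e^{(1-\Gamma_{ii})/2}$. Then
\begin{align*}
\E(g_i^2-1)(g_k^2-1)&=2\Gamma_{ik}^2+(\Gamma_{ii}-1)(\Gamma_{kk}-1),\\
\E(g_i^3-3g_i)(g_k^3-3g_k)&=6\Gamma_{ik}^3+9(\Gamma_{ii}-1)(\Gamma_{kk}-1)\Gamma_{ik},\\
\E\psi(g_i)\psi(g_k)&=\chi_i\chi_k(\sinh\Gamma_{ik}-\Gamma_{ik})+(1-\chi_i)(1-\chi_k)\Gamma_{ik}.
\end{align*}
By (b), the absolute row sums are $\lessapprox n/r\le\eta n$ for the first matrix, and $\lessapprox1+nr^{-3/2}\lesssim\eta^{1/2}K^2$ for the other two. In each case the last term of~\eqref{eq:columns} is $\lessapprox n$. Now apply~\eqref{eq:columns} and Markov's inequality.
\end{proof}

We work on this event from now on. When we condition on $A$ alone, we use only the properties that concern $A$. Note that $L\in\cF$. Every $E\in T$ is an orthogonal sum of a matrix with columns in the range of $U$ and a matrix with rows in the range of $V$. So (c) gives
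\begin{equation}\label{eq:spread}
\|\P_\Omega(E)\|_F\lesssim\delta(\beta)\|E\|_F\qquad\text{for all $E\in T$ and all $\beta$-sparse $\Omega$.}
\end{equation}

\begin{lemma}\label{lem:tangent}
For suitable $C_1$ and $C_2$ the following holds. If $\|Z-L\|_F\le d$, then $L\in\cC(Z,d)$, and every $M\in\cC(Z,d)$ satisfies $\|M-L\|_F\le2d$ and $\|\P_{T^\perp}(M-L)\|_*\le C_2d^2/\sigma$.
\end{lemma}
\begin{proof}
Let $\hat P$ and $\hat Q$ project onto the top $r$ left and right singular vectors of $Z$. Since $L$ has rank $r$, we have $\|(I-\hat P)Z\|_F\le d$, and so $\|(I-\hat P)L\|_F\le2d$. Therefore
\[ \|\hat P-UU^\top\|_F=\sqrt2\,\|(I-\hat P)U\|_F\lesssim d/\sigma, \]
and likewise for $\hat Q$. It follows that
\[ \|\P_{\hat T^\perp}(L)\|_*\le\|(I-\hat P)U\|_F\,\|L\|\,\|(I-\hat Q)V\|_F\lesssim d^2/\sigma, \]
which fixes $C_1$. For $H=M-L$ we have $\|H\|_F\le2d$ and
\[ \|\P_{T^\perp}(H)\|_*\le\|\P_{\hat T^\perp}(H)\|_*+\big(\|\hat P-UU^\top\|_F+\|\hat Q-VV^\top\|_F\big)\|H\|_F\lesssim d^2/\sigma.\qedhere \]
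\end{proof}

The next lemma is the usual analysis of the Frank--Wolfe method.

\begin{lemma}\label{lem:fw}
Suppose that on a compact convex set of diameter $b$, the function $f$ varies by at most $v$ and $\nabla f$ is $\ell$-Lipschitz. Then a $\xi$-stationary point can be found with $O(1+v/\xi+v\ell b^2/\xi^2)$ linear optimizations over the set.
\end{lemma}
\begin{proof}
If $\ang{\nabla f(x),x-x'}>\xi$, move a fraction $\min\{1,\xi/(\ell b^2)\}$ of the way from $x$ to $x'$. This lowers $f$ by at least $\frac12\min\{\xi,\xi^2/(\ell b^2)\}$.
\end{proof}

\section{Non-Gaussianity of low-rank perturbations}\label{sec:ineq}

In this section $\theta:=\eta^{1/20}$ and $q:=\theta^{-3}$.

\subsection{Uniform integration by parts}

Define $G(M,\Sigma):=M^3-3\Sigma\circ M$. The matrix $\Sigma$ plays the role of a local variance of $M$.

\begin{lemma}\label{lem:stein}
With high probability,
\[ |\ang{L,G(M,\Sigma)}|\lessapprox\theta^{1/8}n^2 \]
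simultaneously for all $M\in3\cF$ and all $\Sigma$ with $\rank(\Sigma)\le q$, $\|\Sigma\|_F\le9\Lambda^2n$ and $\|M^2-\Sigma\|\le18\theta n$.
\end{lemma}
\begin{proof}
Condition on $A$, and define the seminorm $\|G\|_A:=\|DA^\top G\|_F\lesssim K\|G\|_F$. We show that in this seminorm $G(M,\Sigma)$ hardly changes when large Gaussian noise is added to the factors of $M$. This yields a net of size $e^{o(nr)}$, small enough for a union bound over $B$.

\emph{Step 1: reducing the number of columns.} Write $M=XW^\top/\sqrt r$ as in the definition of $\cF$. Multiply $X$ and $W$ on the right by a common Gaussian matrix with $\ell:=\lceil r\Lambda^2\theta^{-2}\rceil$ columns and entries of variance $1/\ell$. With positive probability, three things happen. The row lengths at most double. The inner products of rows change by $O(r\sqrt{\log n/\ell})\le\theta\sqrt r$. The new spectral norm of $X$ is $O(\|X\|+\|X\|_F/\sqrt\ell)=O(\sqrt n)$, and likewise for $W$.

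The entries of $M$ then change by at most $\theta$. So $M^2$ and $G(M,\Sigma)$ change by $\lessapprox\theta n$ in Frobenius norm, and $\ang{L,G}$ changes by $\lessapprox\theta n^2$. It therefore suffices to treat the deterministic class of triples $z=(X,W,\Sigma)$ in which $X,W\in\R^{n\times\ell}$ have row lengths $\lesssim\sqrt r$ and norms $\lesssim\sqrt n$, and
\[ \|M\|_\infty\lessapprox1,\qquad\rank(\Sigma)\le q,\qquad\|\Sigma\|_F\lessapprox n,\qquad\|M^2-\Sigma\|\lessapprox\theta n . \]

\emph{Step 2: adding noise to the factors.} Let $t:=\theta^{-1/8}$, $W':=W+t\Xi$ and $X':=X+t\Xi'$, where $\Xi$ and $\Xi'$ are independent standard Gaussian matrices. If $F$ is a centered Gaussian matrix whose entries have variances $\Sigma_F$, then
\begin{equation}\label{eq:wick}
G(M+F,\Sigma+\Sigma_F)-G(M,\Sigma)=3(M^2-\Sigma)\circ F+3M\circ(F^2-\Sigma_F)+(F^3-3\Sigma_F\circ F).
\end{equation}
The three terms are Hermite polynomials in $F$ of degrees $1$, $2$ and $3$. They are thus centered and mutually uncorrelated.

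First take $F=tX\Xi^\top/\sqrt r$, and put $M_1:=M+F$ and $\Sigma_1:=\Sigma+\Sigma_F$. The columns of $F$ have covariance $t^2\Gamma_X$, where $\Gamma_X:=XX^\top/r$. With $Q:=M^2-\Sigma$,
\[
\E\|G(M_1,\Sigma_1)-G(M,\Sigma)\|_A^2
=9t^2\ang{\Gamma\circ\Gamma_X,QQ^\top}+18t^4\ang{\Gamma\circ\Gamma_X^2,MM^\top}+6t^6\ang{\Gamma\circ\Gamma_X^3,JJ^\top}.
\]
The entries of $\Gamma_X$ are $O(1)$, and its $i$th row has squared length at most $\|\Gamma_X\|(\Gamma_X)_{ii}\lesssim K^2$. By Lemma~\ref{lem:typical}(b), the matrices $\Gamma\circ\Gamma_X^2$ and $\Gamma\circ\Gamma_X^3$ have absolute row sums $\lessapprox1+r^{-1/2}K^2\lesssim\eta^{1/2}K^2$. So the last two inner products are $\lessapprox\eta^{1/2}K^2n^2$.

In the first inner product, the diagonal contributes $\lessapprox n^2\le\eta K^2n^2$. The off-diagonal part of $\Gamma\circ\Gamma_X$ has Frobenius norm $\lessapprox r^{-1/2}\sqrt n\,K=K^2$, while $\|QQ^\top\|_F\le\|Q\|\|Q\|_F\lessapprox\theta n^2$. Hence the whole expectation is $\lessapprox t^6\theta K^2n^2=\theta^{1/4}K^2n^2$.

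Next condition on $\Xi$. With probability $1-o(1)$, we have $\|M_1\|_\infty\lessapprox t$, and the rows of $W'$ have squared length $\lessapprox t^2\theta^{-2}r$. Apply~\eqref{eq:wick} at $(M_1,\Sigma_1)$ with $F=t\Xi'W'^\top/\sqrt r$. This produces $M':=X'W'^\top/\sqrt r$ and a matrix $\Sigma'$ such that $\Sigma'-\Sigma_1$ is a function of $W'$ alone. The entries of $F$ have variance $\lessapprox t^4\theta^{-2}$, and now the \emph{rows} of~\eqref{eq:wick} are independent and centered. So only the diagonal of $\Gamma$ contributes, and
\[ \E_{\Xi'}\|G(M',\Sigma')-G(M_1,\Sigma_1)\|_A^2\lessapprox(t^4\theta^{-2})^3n^2\le\theta^{-8}\eta K^2n^2\le\theta K^2n^2 . \]
By Markov's inequality and a Gaussian tail bound, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\|G(M',\Sigma')-G(M,\Sigma)\|_A\lessapprox\theta^{1/8}Kn\qquad\text{and}\qquad\|M'\|_\infty\le n,
\end{equation}
with constants that do not depend on $z$. Let $\cG_z$ be the set of pairs $(X',W')$ satisfying~\eqref{eq:good}.

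\emph{Step 3: counting.} The matrix $\Sigma_1$ is determined by $z$. It has rank at most $q+1$ and Frobenius norm at most $n^2$. So we can split the triples into $\exp(O(qn\log n))$ cells, on each of which $\Sigma_1$ varies by at most $1/n$ in Frobenius norm.

Suppose $z$ and $\tilde z$ lie in one cell and $\cG_z$ meets $\cG_{\tilde z}$. At a common point the two matrices $M'$ agree, and the two matrices $\Sigma'$ differ by at most $1/n$. So the two matrices $G(M',\Sigma')$ differ by at most $3$ in Frobenius norm. By~\eqref{eq:good},
\begin{equation}\label{eq:close}
\|G(M,\Sigma)-G(\tilde M,\tilde\Sigma)\|_A\lessapprox\theta^{1/8}Kn .
\end{equation}

Let $\mu$ be the law of $(t\Xi',t\Xi)$. The density of $(X',W')$ with respect to $\mu$ has second moment $\exp((\|X\|_F^2+\|W\|_F^2)/t^2)$. The Cauchy--Schwarz inequality therefore gives
\[ \mu(\cG_z)\ge\tfrac14\exp(-O(nr/t^2)). \]
In each cell, choose a maximal family of triples whose sets $\cG_z$ are disjoint. Each family has at most $\exp(O(nr/t^2))$ members. Since $r\ge\theta^{-20}$, their union has at most $\exp(O(\theta^{1/4}nr))$ members. By maximality, every triple satisfies~\eqref{eq:close} with one of them. This net does not depend on $B$.

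\emph{Step 4: the union bound.} For fixed $G=G(M,\Sigma)$, the variable $\ang{L,G}=\ang{B^\top,DA^\top G}$ is centered Gaussian with standard deviation $\|G\|_A\lessapprox Kn$. With high probability, its largest absolute value over the net is $\lessapprox Kn\cdot\theta^{1/8}\sqrt{nr}=\theta^{1/8}n^2$. Passing from the net to an arbitrary triple costs $\lessapprox\|B\|_F\,\theta^{1/8}Kn\lesssim\theta^{1/8}n^2$.
\end{proof}

\subsection{The quartic inequality}\label{sec:quartic-ineq}

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
Let $p_1,p_2,\dots$ be the left singular vectors with singular value above $\theta n$ of the $n\times3n$ matrix
\[ (I-J/n)\,[\,L^2,\ L\circ H,\ H^2\,]. \]
This matrix has entries $\lessapprox1$. So there are at most $q-1$ such vectors, and $\|p_k\|_\infty\lessapprox1/(\theta\sqrt n)$. They are orthogonal to the all-ones vector. Let $P_1:=J/n+\sum_kp_kp_k^\top$, and define $p'_l$ and $P_2$ in the same way from $L^\top$ and $H^\top$. The orthogonal projector $\Pi(W):=P_1WP_2$ satisfies $\Pi(J)=J$ and
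\[ \|W-\Pi(W)\|\le2\theta n\qquad\text{for }W\in\{L^2,\ L\circ H,\ H^2\}. \]
Put $\Phi:=\Pi(L\circ H)$ and $Q:=\Pi(H^2)$. In this proof, $a\approx b$ means $|a-b|\lessapprox\theta^{1/8}n^2$.

For $s\in\{-1,0,1,2\}$ we have $sL+H=(s-1)L+M\in3\cF$. So Lemma~\ref{lem:stein} applies to this matrix with $\Sigma=\Pi((sL+H)^2)$, and gives
\[ \ang{L,(sL+H)^3}\approx3\ang{L\circ(sL+H),\Pi((sL+H)^2)} . \]
Both sides are cubic polynomials in $s$, so their coefficients agree to the same accuracy. The coefficients of $1$ and $s$ give
\[ \ang{L,H^3}\approx3\ang{\Phi,Q},\qquad\ang{L^2,H^2}\approx\ang{L^2,Q}+2\|\Phi\|_F^2 . \]
By Lemma~\ref{lem:typical}(f), we have $|\ang{L^2-J,Q}|\le\|L^2-J\|\sqrt q\,\|Q\|_F\approx0$ and $|\ang{L^3-3L,H}|\le\|L^3-3L\|\|H\|_*\approx0$. Also $\ang{J,Q}=\ang{J,H^2}$. Therefore
\begin{align}
\ang{M^3-3M,H}&=\ang{L^3-3L,H}+3\ang{L^2-J,H^2}+3\ang{L,H^3}+\|H\|_4^4\notag\\
&\approx6\|\Phi\|_F^2+9\ang{\Phi,Q}+\|H\|_4^4 .\label{eq:expand}
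\end{align}

The orthogonal projector $W\mapsto(I-J/n)W(I-J/n)$ commutes with $\Pi$. Let $\Phi_0$ and $Q_0$ be the images of $\Phi$ and $Q$ under it. Then
\[ \|Q-Q_0\|_F^2\le\|(H^2)J/n\|_F^2+\|J(H^2)/n\|_F^2=\|H\|_\sharp^4/n^2,\qquad\|Q_0\|_F\le\|H\|_4^2 . \]
Since $\ang{\Phi,Q}=\ang{\Phi-\Phi_0,Q-Q_0}+\ang{\Phi_0,Q_0}$, completing squares gives
\begin{equation}\label{eq:squares}
6\|\Phi\|_F^2+9\ang{\Phi,Q}\ge-\tfrac{27}8\|H\|_\sharp^4/n^2-\tfrac12\|H\|_4^4-\tfrac{81}2\|\Phi_0\|_F^2 .
\end{equation}

It remains to bound $\Phi_0$, which is the projection of $L\circ H$ onto the span of the matrices $p_kp_l'^\top$. We may assume $\Phi_0\ne0$. For some coefficient matrix $c$ with $\|c\|_F=1$, we have $\|\Phi_0\|_F=\ang{H,\Psi}$, where
\[ \Psi:=L\circ\sum_{k,l}c_{kl}\,p_kp_l'^\top=\bA(c\otimes D)\bB^\top . \]
Here $\bA:=[\diag(p_1)A,\diag(p_2)A,\dots]$ and $\bB:=[\diag(p'_1)B,\diag(p'_2)B,\dots]$. Apply Lemma~\ref{lem:typical}(e) with $w=p_k\circ p_l$, whose entries sum to $\mathbf1\{k=l\}$, and with $w=p_k$, whose entries sum to $0$. This gives
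\[
\|\bA^\top\bA-I\|_F\lessapprox q\sqrt{\eta r}/\theta=\theta^6\sqrt r,\qquad
\|U^\top\bA\|_F\lesssim\|A^\top\bA\|_F/\sqrt n\lessapprox\sqrt{q\eta r}\le\theta^6\sqrt r .
\]
Moreover $\|\bA\|\le\sqrt q\max_k\|p_k\|_\infty\|A\|\lessapprox\theta^{-3}$. The same bounds hold for $\bB$ and $V$. Since $\|c\otimes D\|\lesssim r^{-1/2}$, we get $\|\P_T(\Psi)\|_F\lessapprox\theta^3$.

Let $\bA_0$ and $\bB_0$ be $\bA$ and $\bB$ with their singular values capped at $1$. Then $\|\bA-\bA_0\|_F\le\|\bA^\top\bA-I\|_F$, and likewise for $\bB$. So $\Psi_0:=\bA_0(c\otimes D)\bB_0^\top$ satisfies $\|\Psi_0\|\lesssim r^{-1/2}$ and $\|\Psi-\Psi_0\|_F\lessapprox\theta^3$. As $\|H\|_F\lessapprox n$,
\[
\|\Phi_0\|_F=\ang{\P_{T^\perp}(H),\Psi_0}+\ang{\P_{T^\perp}(H),\Psi-\Psi_0}+\ang{H,\P_T(\Psi)}
\lesssim r^{-1/2}\|\P_{T^\perp}(H)\|_*+\theta n .
\]
Substitute this into~\eqref{eq:squares} and~\eqref{eq:expand}, and multiply by $2n^2$. The claim follows, because $n^2/r=\sigma^2$ and the additive errors are $O(\theta^{1/9}n^4)=O(\eta^{1/180}n^4)$.
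\end{proof}

\subsection{The trigonometric inequality}

\begin{proof}[Proof of Theorem~\ref{thm:trig}]
The functions $\psi'$ and $\psi''$ are bounded. Write
\begin{equation}\label{eq:three}
\ang{\psi(L+E+R),R}=\ang{\psi(L),R}+\ang{\psi(L+R)-\psi(L),R}+\ang{\psi(L+E+R)-\psi(L+R),R}.
\end{equation}
The first term is at most $\|\psi(L)\|\|R\|_*\lesssim\omega d^2$ in absolute value. If $d\le\omega\sigma$, then $\|R\|_F\le\|R\|_*\lesssim\omega d$. In that case the other two terms and $\ang{R-\sin R,R}$ are also $O(\omega d^2)$, and we are done. Only $O(\log n)$ values of $d$ remain. Fix one of them.

The set $2\cD(d)$ has Gaussian width $O(\sqrt n\,d^2/\sigma)$. So it contains an $\omega d$-net of size $e^{O(m)}$, where $m:=nd^2/(\omega\sigma)^2\ge n$. Note that $K\sqrt m=d/\omega$. Condition on $A$, which determines $UU^\top$. For $R$ in the net, let $R^\flat$ be $R$ with its entries clipped to $[-\omega^2,\omega^2]$, and consider
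\[ f_1(B):=\ang{\psi(L+R)-\psi(L),R},\qquad f_2(B):=\|UU^\top(\psi'(L)\circ R^\flat)\|_F . \]

With $\chi_i$ as in the proof of Lemma~\ref{lem:typical},
\[ \E f_1=\sum_{i,j}(R_{ij}-\chi_i\sin R_{ij})R_{ij}=\ang{R-\sin R,R}+O(\omega d^2). \]
The gradient of $f_1$ has norm $\|DA^\top W\|_F$, where $W=(\psi'(L+R)-\psi'(L))\circ R$ satisfies $|W_{ij}|\lesssim|R_{ij}|\min\{1,|R_{ij}|\}$. The entries with $|R_{ij}|\le\omega^2$ contribute $O(\omega^2Kd)$. The other entries form a $4\omega^8$-sparse set, so by Lemma~\ref{lem:typical}(c) they contribute $O(\delta(4\omega^8)Kd)$. Thus $f_1$ is $O(\omega^2Kd)$-Lipschitz.

The function $f_2$ is $O(\omega^2K)$-Lipschitz. Also $\E f_2^2\le\|(UU^\top)\circ\Theta\|\,\|R^\flat\|_F^2$, where
\[ \Theta_{ik}:=\E\psi'(L_{i1})\psi'(L_{k1})=\chi_i\chi_k(\cosh\Gamma_{ik}-1)+(1-\chi_i)(1-\chi_k). \]
The entries of $\Theta$ are $O(1)$ on the diagonal and $\lessapprox1/r$ off it. Moreover $(UU^\top)_{ii}\lesssim r/n$, and so $\sum_k|(UU^\top)_{ik}|\le\sqrt{n(UU^\top)_{ii}}\lesssim\sqrt r$. Bounding the spectral norm by row sums gives $\E f_2^2\lessapprox\eta^{1/2}d^2$.

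Apply Gaussian concentration with $u=C\sqrt m$ and a union bound over the net. Repeat the argument for $f_2$ with the roles of $A$ and $B$ exchanged. Outside an event of probability $O(e^{-n})$, we obtain on the net
\begin{equation}\label{eq:net}
\big|\ang{\psi(L+R)-\psi(L),R}-\ang{R-\sin R,R}\big|\lesssim\omega d^2,\qquad
\|\P_T(\psi'(L)\circ R^\flat)\|_F\lesssim\omega d .
\end{equation}
As functions of $R\in2\cD(d)$, the two left sides are $O(d)$-Lipschitz and $O(1)$-Lipschitz, respectively. So~\eqref{eq:net} holds on all of $2\cD(d)$.

It remains to bound the last term of~\eqref{eq:three}. Let $\Omega'$ be the set where $\max\{|E_{ij}|,|R_{ij}|\}>\omega^2$, so that $|\Omega'|\lesssim d^2/\omega^4$. Outside $\Omega'$, each summand equals $\psi'(L_{ij})R^\flat_{ij}E_{ij}+O(\omega^2|E_{ij}R_{ij}|)$. On $\Omega'$, both the summand and $\psi'(L_{ij})R^\flat_{ij}E_{ij}$ are $O(|E_{ij}R_{ij}|)$. Since $E\in T$, \eqref{eq:net} shows that the last term of~\eqref{eq:three} is
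\[ O\Big(\omega d^2+\sum_{(i,j)\in\Omega'}|E_{ij}R_{ij}|\Big). \]
Only $O(d^2/(\omega^7n))$ rows and columns contain more than $\omega^3n$ elements of $\Omega'$. On these rows and columns, $R$ has squared Frobenius norm $O(\omega^5d^2)$. The rest of $\Omega'$ is $\omega^3$-sparse, so by~\eqref{eq:spread} the norm of $E$ there is $O(\omega d)$. By the Cauchy--Schwarz inequality, the sum is $O(\omega d^2)$.
\end{proof}

\section{Analysis of quartic formulation}\label{sec:quartic}

In this section and the next, we assume the conclusions of Lemma~\ref{lem:typical} and of Theorems~\ref{thm:quartic} and~\ref{thm:trig}. We fix $S$, $N$ and $\epsilon$ as in Theorem~\ref{thm:main}. All remaining arguments are deterministic. The estimate after a step is denoted by $Z^+$.

\begin{lemma}\label{lem:step1}
If $\|Z-L\|_\sharp\le d$ and $d>\omega^{40}n$, then the quartic step gives $\|Z^+-L\|_\sharp\lesssim\alpha^{1/4}d+\epsilon$.
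\end{lemma}
\begin{proof}
By~\eqref{eq:sharp} and Lemma~\ref{lem:tangent}, $L$ is feasible for~\eqref{eq:opt1}. So $H:=M-L$ satisfies
\[ \ang{M^3-3M,H}\le1,\qquad\|H\|_\sharp\le2d,\qquad\sigma\|\P_{T^\perp}(H)\|_*\le C_2d^2 . \]
Since $\eta^{1/180}n^4=(\omega^{40}n)^4<d^4$, Theorem~\ref{thm:quartic} gives $\sqrt n\|H\|_4\lesssim d$.

Let $\Omega:=\supp(S)$. Outside $\Omega$ we have $Y-M=N-H$. So the optimality of $\hO$ implies
\[ \|\P_{\Omega\setminus\hO}(Y-M)\|_4\le\|\P_{\hO\setminus\Omega}(Y-M)\|_4\le\|N\|_4+\|H\|_4 . \]
The matrix $Z^+-L$ equals $H$ on $\hO$, equals $(Y-M)+H$ on $\Omega\setminus\hO$, and equals $N$ elsewhere. Its restriction to the $2\alpha$-sparse set $\Omega\cup\hO$ therefore has $4$-norm at most $2\|H\|_4+\|N\|_4$. Apply~\eqref{eq:sharp} with $\beta=2\alpha$ to this restriction, and with $\beta=1$ to the rest.
\end{proof}

\section{Analysis of trigonometric formulation}\label{sec:trig}

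Now suppose that $\|Z-L\|_F\le d\le\omega^{40}n$. We first show that part~1 of the step removes the error outside $T$ that is concentrated on a few rows or columns.

\begin{lemma}\label{lem:trim}
Part~1 stops after $O(\zeta^{-2})$ projections. For the resulting $M$, there is $\Delta^*\in\cD(d)$ with $\|\P_{T^\perp}(M)-\Delta^*\|_F\lesssim\omega d$.
\end{lemma}
\begin{proof}
Every $M\in\cC(Z,d)$ satisfies $\|MM^\top-LL^\top\|_F\lesssim\sigma d$. By Lemma~\ref{lem:typical}(d), an off-diagonal entry of $MM^\top$ larger than $2\Lambda\sigma$ in magnitude is at most twice the corresponding entry of $MM^\top-LL^\top$ in magnitude. Hence $|\I(M)|\lesssim d^2/(\zeta n)\le\omega^{60}n$, and Lemma~\ref{lem:typical}(c) gives $\|L_{\I(M)}\|\le\zeta\sigma$. The same holds for columns. So each projection is onto a convex set containing $L$, and it lowers $\|M-L\|_F^2\le4d^2$ by at least $\|M-M'\|_F^2$. This proves the first claim.

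Let $M$ be the result, and put $R_0:=\P_{T^\perp}(M)$. Then $\|R_0\|_F\le2d$ and $\|R_0\|_*\le C_2d^2/\sigma$. Obtain $\Delta^*$ from $R_0$ by setting to zero all rows and columns longer than $\omega^6\sqrt n$. Then $\Delta^*\in\cD(d)$. Let $\I$ be the set of these rows, so that $|\I|\le4d^2/(\omega^{12}n)\le4\omega^{68}n$. By symmetry, it suffices to show that $\|(R_0)_\I\|_F^2\lesssim\omega^2d^2$.

We have $M(I-VV^\top)=R_0+UU^\top(M-L)(I-VV^\top)$ and $R_0V=0$. Thus
\[ \|(R_0)_\I\|_F^2\le\ang{(R_0)_\I,M_\I}+4\|U_\I\|d^2\le\ang{(R_0)_\I,M_\I}+\omega^2d^2 . \]
On the rows in $\I\cap\I(M)$, write $M=M'+(M-M')$. These rows contribute at most $\zeta\sigma\|R_0\|_*+\zeta d\|R_0\|_F\lesssim\zeta d^2$ to the inner product. For the rows in $\I':=\I\setminus\I(M)$, the definition of $\I(M)$ gives
\[ \|M_{\I'}M_{\I'}^\top\|_F^2\le|\I|\big(\Lambda^4n^2+\zeta\sigma^2n+4\Lambda^2\sigma^2|\I|\big)\lesssim\zeta\sigma^2n|\I|\lesssim\omega^8\sigma^2d^2 . \]
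So the Schatten $4$-norm of $M_{\I'}$ is $O(\omega^2\sqrt{\sigma d})$. The Schatten $4/3$-norm of $R_0$ is at most $\sqrt{\|R_0\|_*\|R_0\|_F}\lesssim\sqrt{d^3/\sigma}$. By H\"older's inequality, the rows in $\I'$ contribute $O(\omega^2d^2)$.
\end{proof}

Next we show that little error is left outside the selected support.

\begin{lemma}\label{lem:support}
The set $\hO$ in part~3 satisfies $\|\P_{\hO^c}(Y-L)\|_F\lesssim(\delta(2\alpha)+\sqrt\tau)d+\epsilon$.
\end{lemma}
\begin{proof}
Put $E:=\P_T(M-L)$, $F:=\P_{T^\perp}(M)-\Delta^*$ and $R:=\Delta^*-\Delta\in2\cD(d)$. Then
\[ M-\Delta=L+E+F+R,\qquad\|E\|_F\le2d,\qquad\|F\|_F\lesssim\omega d . \]
Stationarity of $\Delta$, tested against $\Delta^*$, gives $\ang{\psi(L+E+F+R),R}\le\omega d^2$. Removing $F$ changes the left side by $O(\omega d^2)$. So Theorem~\ref{thm:trig} gives $\ang{R-\sin R,R}\lesssim\omega d^2$.

Let $R'$ keep the entries of $R$ of magnitude at least $\tau/4$. The function $(x-\sin x)x$ is non-negative, and it is $\gtrsim\tau^2x^2$ for $|x|\ge\tau/4$. Therefore
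\[ \|R'\|_F^2\lesssim\omega d^2/\tau^2=\tau d^2 . \]

Let $S':=S-S^{<\tau}$, $\Omega:=\supp(S')$ and $N':=N+S^{<\tau}$. Since $\|N\|_F\le\sqrt n\|N\|_4$, we have $\|N'\|_F\le\epsilon$. The residual is $Y-M+\Delta=S'+W$, where $W:=N'-E-F-R$. Two inequalities hold entry-wise:
\[ |S'|\le2|h(S'+W)|+2|h(W)|,\qquad|h(W)|\le2|N'-E-F|+2|R'| . \]
For the first, note that on $\Omega$ either $|W|$ or $|S'+W|$ is at least $|S'|/2\ge\tau/2$. For the second, if $|R|\le|N'-E-F|$ there is nothing to prove. Otherwise $|W|\le2|R|$, and then $h(W)\ne0$ forces $|R|\ge\tau/4$.

The optimality of $\hO$ gives $\|\P_{\Omega\setminus\hO}(h(S'+W))\|_F\le\|\P_{\hO\setminus\Omega}(h(W))\|_F$. Using~\eqref{eq:spread} for $E$, we conclude that
\[ \|\P_{\Omega\setminus\hO}(S')\|_F\le4\|\P_{\Omega\cup\hO}(h(W))\|_F\lesssim\epsilon+\delta(2\alpha)d+\omega d+\sqrt\tau\,d . \]
Since $Y-L=S'+N'$, the claim follows.
\end{proof}

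\begin{lemma}\label{lem:step2}
The trigonometric step gives $\|Z^+-L\|_F\lesssim(\delta(2\alpha)+\sqrt\tau)d+\epsilon$.
\end{lemma}
\begin{proof}
Write $Z'-L=H+Q$, where $H:=\P_\hO(M-\Delta-L)$ and $Q:=\P_{\hO^c}(Y-L)$. Then $\|H\|_F\le4d$. By Lemma~\ref{lem:typical}(c), the matrix $VV^\top$ is feasible in part~4. Hence $\|Z'(I-P)\|_F\le\|H+Q\|_F$, and so $\|L(I-P)\|_F\le3\|H+Q\|_F$. Now
\[ Z^+-L=Q+\P_\hO\big(HP+QP-L(I-P)\big). \]
The $i$th row of $H$ is supported on $\hO_i$, so the constraints on $P$ give $\|HP\|_F\le C_4\delta(\alpha)\|H\|_F$. Also $L(I-P)\in T$, so~\eqref{eq:spread} applies to it. Therefore $\|Z^+-L\|_F\lesssim\delta(\alpha)d+\|Q\|_F$, and Lemma~\ref{lem:support} bounds $\|Q\|_F$.
\end{proof}

We can now combine the two phases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constants in Lemmas~\ref{lem:step1} and~\ref{lem:step2} depend only on $\kappa$, and $\eta,\tau\to0$. So we can choose $\alpha$ small and $C_3$ large, depending only on $\kappa$, such that both lemmas bound the new error by $d/2$ whenever $d>C_3\epsilon$.

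Initially $\|Z-L\|_\sharp=\|L\|_\sharp\le2\Lambda n=d$. The quartic steps preserve the bound $\|Z-L\|_\sharp\le d$ as $d$ is halved. This bound implies $\|Z-L\|_F\le d$, which the trigonometric steps preserve. When the algorithm stops, $\|\hat L-L\|_F\le d\le C_3\epsilon$.

There are $O(\log(2+n\Lambda/\epsilon))$ steps. Each choice of $\hO$ is a maximum-weight bipartite $b$-matching. For~\eqref{eq:opt1}, Lemma~\ref{lem:fw} applies with $\ell\lessapprox1$, $b\lessapprox n$, $v\lessapprox n^2$ and $\xi=1$. For~\eqref{eq:opt2}, the objective differs from its value at $\Delta=0$ by at most $|\ang{\psi(L),\Delta}|+O(d^2)\lesssim d^2$. So the lemma applies with $\ell\lesssim1$, $b\le4d$, $v\lesssim d^2$ and $\xi=\omega d^2$. Together with Lemma~\ref{lem:trim}, this shows that each step solves polynomially many convex programs of polynomial size. As usual, we have described their solutions as exact. Errors of size $d/\operatorname{poly}(n)$ affect only the constants above.
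\end{proof}

\end{document}
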